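\documentclass[11pt]{article}
\usepackage{times,latexsym,amssymb,amsmath}

\newcommand{\lar}{\leftarrow}
\newcommand{\Eq}{\Leftrightarrow}
\newcommand{\GL}{\mathit{GL}}
\newcommand{\at}{\mathit{At}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\rest}{\!\upharpoonright\!}
\newcommand{\nor}{\mathord{\downarrow}}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{example}{Example}[section]

\begin{document}

\title{Super-Coherence of Countable Acyclic Programs and Kernel-Perfectness
of Countable Acyclic Digraphs are $\Pi^1_2$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A logic program is {\em super-coherent} if it has a stable model whatever facts
are added to it. We show that this property of countable programs is
$\Pi^1_2$-complete, even if all clauses have the form $p_i \lar \neg p_j$ with
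$i<j$. Equivalently, kernel-perfectness is $\Pi^1_2$-complete for subgraphs of
the Yablo graph. Hence no criterion of complexity $\Sigma^1_2$ captures it.
This rules out Borel conditions on countable level mappings and Borel games,
as well as analytic lists of forbidden patterns. For a computable program of
this form, the jump of every set of facts that destroys all stable models can
be forced to compute any prescribed $\Delta^1_2$ set, and this is best
possible.
\end{abstract}

\section{Introduction}\label{intro}

Conditions which guarantee that a logic program has a stable model are as old
as the stable semantics \cite{gl88}. The standard ones, such as local
stratification \cite{pr88} and order-consistency \cite{fa94}, continue to hold
when facts are added to the program. So they guarantee more than consistency:
the program has a stable model on every input. Alviano, Faber and Woltran
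\cite{afw14} call such programs {\em super-coherent}, and show that the property
is $\Pi^P_2$-complete for finite normal programs. A finite program can fail to
be super-coherent only because of its cycles.

For infinite programs the dividing line was drawn by Marek and Remmel
\cite{mr09}. They describe the stable models of $P$ by its {\em reduced defining
equations}, and prove that these equations are all finite exactly when the
Gelfond-Lifschitz operator $\GL_P$ is upper-half continuous. In that case the
compactness theorem applies. Otherwise stable models can be absent although
there is no cycle, as in Yablo's paradox \cite{ya93}. One would like to know what
takes the place of compactness when continuity is lost.

The same question has been pursued in the language of graphs, where stable
models appear as kernels \cite{dt96,co04}. Richardson \cite{ri53} found kernels in
finitely branching digraphs without odd cycles. Walicki \cite{wa19} extended this
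to certain digraphs with finitely many ends. Dyrkolbotn and Walicki \cite{dw26}
take kernel-perfectness, the counterpart of super-coherence, as the robust form
of freedom from paradox, and ask which infinite configurations make it fail.
They prove that parity-safe digraphs with countably many ends are
kernel-perfect. A related line of work allows arbitrary truth functions on a
digraph \cite{rrm13}. There, Beringer and Schindler \cite{bs17} conjectured that
cycles and finitary Yablo minors are the only obstructions, and a counterexample
is given in \cite{note26}. As for complexity, the existence of a stable model, or
of a kernel, is known to be $\Sigma^1_1$-complete \cite{mnr92,bgw12}.

A counterexample to one proposed characterization leaves room for another. Even
if no list of obstructions works, one may hope for a positive criterion, such as
a level mapping on some derived structure, a transfinite reduction procedure, or
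a winning strategy in a game. In this paper we determine the exact complexity of
the problem, and it turns out to be too high for all of these. The use of
completeness at the second projective level to exclude a characterization
follows Todor\v{c}evi\'c and Vidny\'anszky \cite{tv21}, who treated Borel
colorings. Our constructions do not depend on theirs.

\subsection{Contributions of the paper}

All programs and digraphs are countable. We prove the following.
\begin{enumerate}
\item Super-coherence is $\Pi^1_2$-complete for programs made of clauses
$p_i \lar \neg p_j$, $i<j$. Equivalently, kernel-perfectness is
$\Pi^1_2$-complete for subgraphs of the Yablo graph (Theorem \ref{t.main}). So
every $\Sigma^1_2$ sufficient condition misses some instance
(Corollary \ref{c.crit}).
\item If a computable program of this form is not super-coherent, then a
$\Delta^1_2$ set of facts shows it, and this bound cannot be lowered
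(Corollary \ref{c.wit}).
\item One computable program of this form is super-coherent if and only if ZFC
has no transitive model (Corollary \ref{c.zfc}).
\end{enumerate}
We also treat the removal of clauses in place of the addition of facts
(Section \ref{ext}).

\section{Preliminaries}\label{prelim}

We use normal propositional programs over a countable set $\at$ of atoms. By
\cite{mr09}, the stable models of $P$ are the models of the reduced defining
equations
\[
p \Eq (\neg U_1 \lor \neg U_2 \lor \ldots), \qquad p \in \at .
\]
Here $U_1,U_2,\ldots$ are the minimal supports of $p$, that is, the minimal
finite sets of atoms whose assumed falsity suffices to derive $p$, and $\neg U$
says that all atoms in $U$ are false. If every atom has finitely many minimal
supports, $P$ is an {\em FSP-program}. The program $P$ is {\em super-coherent} if
$P \cup \{p \lar\; : p \in F\}$ has a stable model for every $F \subseteq \at$.

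Let $G$ be a digraph with vertex set $V$. A {\em kernel} of $G$ is a set
$K \subseteq V$ such that a vertex is in $K$ if and only if it has no edge into
$K$. We regard a kernel as a valuation, with the vertices of $K$ true, which
satisfies one equation for each vertex. We write $G[U]$ for the subgraph induced
by $U$, and when we speak of its kernels we count the vertices outside $U$ as
false. The digraph $G$ is {\em kernel-perfect} if every $G[U]$ has a kernel. A
{\em subgraph}, without qualification, may omit both vertices and edges.

Let $P_G$ consist of the clauses $v \lar \neg w$ for all edges $v \to w$ of $G$.

\begin{proposition}\label{p.dict}
$P_G$ is super-coherent if and only if $G$ is kernel-perfect. If $P_G$ is an
FSP-program, it suffices that all finite induced subgraphs of $G$ have kernels.
\end{proposition}
Proof: After the facts $F \subseteq V$ are added, the equation of $v \in F$ is
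$v \Eq \top$, and that of $v \notin F$ is $v \Eq \bigvee_{v \to w} \neg w$. So
$M \subseteq V$ is a stable model exactly when $V \setminus M$ is a kernel of
$G[V \setminus F]$. If $P_G$ is an FSP-program, all out-degrees are finite. Then
finitely many equations of $G[U]$ mention only a finite set $W \subseteq U$, and
a kernel of $G[W]$ satisfies them. Compactness gives a kernel of $G[U]$.
$\hfill\Box$

\medskip
A {\em forward digraph} is a digraph on $\omega$ whose edges $i \to j$ all satisfy
$i<j$. Forward digraphs form a copy $\D$ of the Cantor space. A countably
infinite acyclic digraph in which every vertex is reachable from only finitely
many vertices can be enumerated so that it becomes a forward digraph.

\begin{example}\label{e.yablo}
{\rm The {\em Yablo graph} has all edges $i \to j$, $i<j$. A kernel of it would
have to be unbounded, yet could not have two elements. So there is none.
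$\hfill\Box$}
\end{example}

We need two well-known facts.

\begin{proposition}\label{p.basic}
(a) Suppose that each variable of a system has one equation, which makes it a
Boolean function of finitely many variables, and that there is no cyclic
dependence. Then the system has a solution.\\
(b) Every bipartite digraph has a kernel.
\end{proposition}
Proof: In (a), any finitely many equations can be solved one after another, and
compactness applies. In (b), for a subset $X$ of one side let $X^*$ be the set of
vertices of the other side with no edge into $X$. The monotone map
$X \mapsto X^{**}$ has a fixed point $X$, and $X \cup X^*$ is a kernel.
$\hfill\Box$

\medskip
For descriptive set theory see \cite{ke95,mo09}. Completeness refers to
continuous reductions for sets of reals, and to many-one reductions for sets of
integers. We use the normal form for a coanalytic set $S \subseteq 2^\omega$:
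there is a continuous map $x \mapsto\; <_x$ into the linear orders on $\omega$ such
that $x \in S$ if and only if $<_x$ is a well-order. If $S$ is lightface
$\Pi^1_1$, the map is computable, uniformly in an index of $S$.

\section{A tree of truncated Yablo equations}\label{tree}

In Yablo's equations each atom denies all the later ones. We place a copy of
these equations at every node of a tree, but let each atom deny only a finite
window of later atoms. The length of the window is read off the copy at a child
node.

Let $T = \omega^{<\omega}$. The children of a node $s$ are the nodes $sn$,
$n \in \omega$. Let $E$ be a set of nonempty nodes. For every nonempty node
$t = sn$ we take variables $y_t, g_t, f_t$ and $a_{t,j}, b_{t,j}$, $j \in \omega$.
With $z_j$ standing for $y_{s(n+1+j)}$, their equations are
\begin{align*}
b_{t,j} &\Eq z_j \lor (\neg y_{tj} \land b_{t,j+1}),\\
a_{t,j} &\Eq z_j \lor (\neg y_{tj} \land a_{t,j+1}) \lor
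             (y_{tj} \land b_{t,j+1}),\\
f_t &\Eq \neg \textstyle\bigvee_i \bigl(y_{ti} \land \bigvee_{j>i} y_{tj}\bigr),\\
g_t &\Eq \begin{cases} a_{t,0} \land \neg f_t & \text{if } t \in E,\\
                       a_{t,0} & \text{if } t \notin E,\end{cases}\\
y_t &\Eq \neg g_t .
\end{align*}

To obtain a digraph, rewrite each right-hand side using only the joint denial
$\nor X$, which is true when all formulas in $X$ are false. For $g_t$ use
$\nor\{\nor\{a_{t,0}\}, f_t\}$ if $t \in E$, and $\nor\{\nor\{a_{t,0}\}\}$
otherwise. Identify each variable with the outermost $\nor$ of its right-hand
side, create an auxiliary vertex for every other occurrence of $\nor$, and draw
edges from each $\nor$ to its arguments. Call the result $\Gamma(E)$. Its kernels
correspond to the solutions of the equations. Its vertex set does not depend on
$E$. The only edges that do are the edges $g_t \to f_t$, present exactly when
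$t \in E$.

Let $\|t\| = \sum_i (t(i)+1)$. Give the variables $y_t$, $g_t$, $f_t$ the weights
$\|t\|$, $\|t\|+\frac14$, $\|t\|+\frac12$, and give $a_{t,j}$ and $b_{t,j}$ the
weight $\|t\|+j+\frac12$. Each variable depends only on heavier ones, and only
finitely many variables lie below any given weight. Also, each right-hand side
has finite depth and contains each variable finitely often. So $\Gamma(E)$ is
acyclic, and each vertex is reachable from finitely many vertices. We fix one
computable enumeration of the vertices which makes all $\Gamma(E)$ forward
digraphs.

The set of {\em productive} nodes is the least set $X \subseteq T$ such that
$s \in X$ whenever infinitely many children of $s$ belong to $E \cup X$.

\begin{proposition}\label{p.no}
If $E \neq \emptyset$ and every node of $E$ is productive, then $\Gamma(E)$ has no
kernel.
\end{proposition}
Proof: Suppose the equations have a solution, and let
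$Y_s = \{n : y_{sn} \text{ is true}\}$. Call $s$ {\em valid} if $Y_s$ has at least
two elements, and in that case let $h(s)$ be the second smallest one. Thus $f_t$
is false exactly when $t$ is valid. For $t = sn$ we claim:
\begin{enumerate}
\item[(i)] If $t$ is valid, then $n \in Y_s$ if and only if $Y_s$ has no element
$m$ with $n < m \le n+1+h(t)$.
\item[(ii)] If $t$ is not valid and $t \in E$, then $n \in Y_s$.
\item[(iii)] If $t$ is not valid, $t \notin E$ and $n \in Y_s$, then
$n = \max Y_s$.
\end{enumerate}
For (i), let $i = \min Y_t$ and $h = h(t)$. We have
$a_{t,j} \Eq z_j \lor a_{t,j+1}$ for $j<i$, then $a_{t,i} \Eq z_i \lor b_{t,i+1}$,
then $b_{t,j} \Eq z_j \lor b_{t,j+1}$ for $i<j<h$, and finally $b_{t,h} \Eq z_h$.
Hence $y_t \Eq \neg(z_0 \lor \ldots \lor z_h)$. In (ii), $f_t$ is true, so $g_t$ is
false. In (iii), $Y_t$ has at most one element, so the same chain of equations
never ends. Any true $z_j$ would make $a_{t,0}$ true and $y_t$ false.

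By (i) and (ii), if $sn$ is valid or belongs to $E$, then $Y_s$ has an element
$\ge n$. So a node with infinitely many such children is valid. By minimality,
all productive nodes are valid. In particular all nodes of $E$ are valid, and a
valid node exists.

Choose a valid $s$ with $h(s)$ as small as possible. Let $n = \min Y_s$ and
$t = sn$. The node $t$ is valid: we have just seen this if $t \in E$, and
otherwise it follows from (iii). Now (i) gives $h(s) > n+1+h(t)$, contrary to the
choice of $s$. $\hfill\Box$

\section{Existence of kernels without continuity}\label{exist}

This section is devoted to the opposite situation.

\begin{proposition}\label{p.yes}
If no node of $E$ is productive, then every subgraph of $\Gamma(E)$ has a kernel.
\end{proposition}
Compactness does not suffice here. The equations of the $f_t$ are infinite, and
there may be nodes of $E$ below every node. We shall approximate a solution
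along the ordinals, and the work lies in the limit steps. Throughout the section
$E$ satisfies the hypothesis, and a subgraph of $\Gamma(E)$ is fixed. A deleted
vertex $v$ is given the equation $v \Eq \bot$.

\subsection{Frames and configurations}

The {\em cell} of $t = sn$ consists of $y_t, g_t, f_t$, all $a_{t,j}$ and
$b_{t,j}$, and the auxiliary vertices of their equations. The cells partition the
vertices. Edges enter the cell of $t$ only at $y_t$. They leave it only towards
the vertices $y_{sm}$, $m>n$, and $y_{tj}$, $j \in \omega$.

We call elements of $2^\omega$ {\em frames}. For frames $Y$ and $p$, let
$R_t(Y,p) \subseteq \{0,1\}$ be the set of values of $y_t$ in the solutions of the
equations of the cell, when $y_{sm} = Y(m)$ for $m>n$ and $y_{tj} = p(j)$ for all
$j$. Then:
\begin{enumerate}
\item[(R1)] $R_t(Y,p)$ is nonempty, and depends on $Y$ only through the
coordinates $>n$.
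\item[(R2)] For fixed $p$, the set
$\{(Y,\varepsilon) : \varepsilon \in R_t(Y,p)\}$ is closed.
\item[(R3)] If $t \notin E$, the set
$\{(Y,p,\varepsilon) : \varepsilon \in R_t(Y,p)\}$ is closed.
\end{enumerate}
Indeed, $p$ determines the values of $f_t$ and its auxiliary vertices, and the
other equations of the cell are finite. So (R1) follows from
Proposition \ref{p.basic}(a), and the set in (R2) is a projection of a compact
set. If $t \notin E$, no edge enters $f_t$. Then $f_t$ and its auxiliary vertices
can be ignored, and (R3) follows in the same way.

To find a kernel it is enough to assign a frame $Y_s$ to each node $s$ so that
\begin{equation}\label{star}
Y_s(n) \in R_{sn}(Y_s,Y_{sn}) \quad \text{for all } n .
\end{equation}

The {\em block} of $s$ is the set of nodes $t \supseteq s$ such that no node
strictly between $s$ and $t$ is in $E$. Its {\em leaves} are its members which
are in $E$ and differ from $s$. By recursion on ordinals $\alpha$ we define sets
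of frames $A^\alpha_s$. Let
$B^\alpha_t = \bigcap_{\beta<\alpha} A^\beta_t$, with $B^0_t = 2^\omega$. An
{\em $\alpha$-configuration at $s$} is an assignment of frames to the block of $s$
which satisfies (\ref{star}) at all nodes other than leaves, and gives each leaf
$t$ a frame in $B^\alpha_t$. The set $A^\alpha_s$ consists of the frames given to
$s$ by such configurations.

These sets decrease as $\alpha$ grows, and $B^{\alpha+1}_t = A^\alpha_t$. Put
$C^\alpha_t = B^\alpha_t$ for $t \in E$, and $C^\alpha_t = A^\alpha_t$ for
$t \notin E$. Directly from the definition,
\begin{equation}\label{rec}
Y \in A^\alpha_s \iff
\forall n\ \exists p \in C^\alpha_{sn}\ \ Y(n) \in R_{sn}(Y,p).
\end{equation}

\subsection{The limit step}

\begin{proposition}\label{p.limit}
Let $\lambda$ be a limit ordinal such that $A^\alpha_s \neq \emptyset$ for all
nodes $s$ and all $\alpha<\lambda$. Then $B^\lambda_s \neq \emptyset$ for every
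unproductive node $s$.
\end{proposition}
Proof: In this proof $\alpha$ and $\gamma$ range over ordinals below $\lambda$.
All sets $C^\alpha_t$ are nonempty, since they contain $A^\alpha_t$. Let
\[
\Omega_s = \bigcap_{\alpha} \overline{A^\alpha_s},
\]
where the bar denotes closure. Given a node $s$ and a frame $Y$, call an integer
$n$
\begin{itemize}
\item {\em settled}, if for every $\alpha$ there is $p \in C^\alpha_{sn}$ with
$Y(n) \in R_{sn}(Y,p)$;
\item {\em free}, if $sn$ is unproductive, $sn \notin E$, and
$R_{sn}(Y,p) = \{0,1\}$ for all $p \in \Omega_{sn}$.
\end{itemize}

\noindent{\bf Claim.} For every unproductive $s$ there is $Y^*_s \in \Omega_s$ for
which every $n$ is settled or free.

\smallskip
The Claim implies the proposition. Fix $\alpha$, and build an
$\alpha$-configuration at $s$ from the top down. Give $s$ the frame $Y^*_s$. If $n$
is settled, give $sn$ a frame $p \in C^\alpha_{sn}$ which witnesses this. Unless
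$sn$ is a leaf, attach an $\alpha$-configuration at $sn$ with that frame. If $n$ is
not settled, it is free. Then give $sn$ the frame $Y^*_{sn} \in \Omega_{sn}$, and
treat $sn$ as we treated $s$. Condition (\ref{star}) holds wherever it is
required. Thus $Y^*_s \in A^\alpha_s$ for every $\alpha$.

We now prove the Claim. As $s$ is unproductive, there is $N$ such that for all
$n \ge N$ the node $sn$ is unproductive and not in $E$. Choose
$p^\alpha_n \in C^\alpha_{sn}$ for all $n$ and $\alpha$. We define $Y^*_s$ in two
steps.

\smallskip
\noindent{\bf Step} 1: the coordinates $n \ge N$. For such $n$ let
\[
O_n = \{ Y : R_{sn}(Y,p) \text{ is a singleton for some } p \in \Omega_{sn} \}.
\]
Suppose $R_{sn}(Y,p) = \{\varepsilon\}$ with $p \in \Omega_{sn}$. By (R1) and (R3),
$R_{sn}$ equals $\{\varepsilon\}$ on a product of neighborhoods of $Y$ and of $p$.
The neighborhood of $p$ meets every $A^\alpha_{sn}$. Therefore $O_n$ is the union
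of disjoint clopen sets $D_{n,0}, D_{n,1}, \ldots$, possibly empty, which depend
only on the coordinates $>n$ and come with bits $\varepsilon_{n,i}$ such that
\begin{equation}\label{robust}
\forall \alpha\ \exists p \in A^\alpha_{sn}\ \forall Y \in D_{n,i}\ \
R_{sn}(Y,p) = \{\varepsilon_{n,i}\}.
\end{equation}

For $\gamma<\lambda$ and $m \in \omega$ impose on $Y$ the following condition for
each $n \ge N$:
\begin{quote}
if $Y \in D_{n,i}$ for some $i<m$, then $Y(n) = \varepsilon_{n,i}$; otherwise
$Y(n) \in R_{sn}(Y,p^\gamma_n)$.
\end{quote}
This is a closed condition on the coordinates $\ge n$. Whatever the coordinates
$>n$ are, some value of $Y(n)$ satisfies it. So any finitely many of the
conditions can be met, by working downwards from the largest $n$. By compactness
some $Z^{\gamma,m} \in 2^{[N,\omega)}$ meets all of them.

Let $Z$ be a cluster point of the net $(Z^{\gamma,m})$, where $\lambda \times \omega$
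is ordered coordinatewise. The implication ``$Y \in D_{n,i}$ implies
$Y(n) = \varepsilon_{n,i}$'' is a clopen condition, and it holds for $Z^{\gamma,m}$
whenever $m>i$. So it holds for $Z$. Now let $Y$ be any frame extending $Z$, and let
$n \ge N$. If $Y \in O_n$, then $n$ is settled by (\ref{robust}). If
$Y \notin O_n$, then $n$ is free.

\smallskip
\noindent{\bf Step} 2: the coordinates $n<N$. Fix $\alpha$. For $\gamma \ge \alpha$
and $m \in \omega$, extend $Z^{\gamma,m}$ to a frame $Y = Y^{\alpha,\gamma,m}$ by
choosing $Y(N-1), \ldots, Y(0)$ in this order so that
\begin{equation}\label{head}
Y(n) \in R_{sn}(Y,p^\alpha_n) \quad \text{for all } n<N .
\end{equation}
This frame is in $A^\alpha_s$, by (\ref{rec}), (\ref{robust}) and the inclusions
$C^\gamma_{sn} \subseteq C^\alpha_{sn}$. Since $2^N$ is finite, there is
$u_\alpha \in 2^N$ such that $u_\alpha \cup Z$ is a cluster point of the net
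$(Y^{\alpha,\gamma,m})_{\gamma,m}$. Hence $u_\alpha \cup Z$ lies in
$\overline{A^\alpha_s}$, and by (R2) it satisfies (\ref{head}).

Some $u$ equals $u_\alpha$ for cofinally many $\alpha$. Put $Y^*_s = u \cup Z$.
The sets $A^\alpha_s$ and $C^\alpha_{sn}$ decrease, so $Y^*_s \in \Omega_s$ and every
$n<N$ is settled. This proves the Claim. $\hfill\Box$

\medskip
\noindent Proof of Proposition \ref{p.yes}: We show by induction on $\alpha$ that
$A^\alpha_s \neq \emptyset$ for all $s$. First, $B^\alpha_t \neq \emptyset$ for every
$t \in E$. This is immediate if $\alpha$ is $0$ or a successor. If $\alpha$ is a
limit it follows from Proposition \ref{p.limit}, as $t$ is unproductive.

Now give each leaf $t$ of the block of $s$ a frame in $B^\alpha_t$, and consider
the cells of the nodes $t \neq s$ of the block. If $t$ is a leaf, its frame
determines $f_t$. If it is not, $f_t$ can be ignored. The remaining equations are
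finite, so Proposition \ref{p.basic}(a) yields an $\alpha$-configuration at $s$.

The decreasing sequences eventually become constant, so there is $\alpha$ with
$B^\alpha_t = A^\alpha_t$ for all $t$. Take an $\alpha$-configuration at the root.
The frame of each leaf $t$ lies in $A^\alpha_t$, so we can attach an
$\alpha$-configuration at $t$, and continue in this way. We obtain frames for all
nodes which satisfy (\ref{star}). $\hfill\Box$

\subsection{Coding well-orders}

\begin{proposition}\label{p.wo}
For every coanalytic $S \subseteq 2^\omega$ there is a continuous map
$x \mapsto G_x$ from $2^\omega$ to $\D$ such that
\begin{enumerate}
\item[(a)] if $x \in S$, then $G_x$ has no kernel, and
\item[(b)] if $x \notin S$, then every subgraph of $G_x$ has a kernel.
\end{enumerate}
If $S$ is lightface $\Pi^1_1$, the map is computable, uniformly in an index of $S$.
\end{proposition}
Proof: Take the orders $<_x$ of the normal form for $S$, and add a largest element
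$\infty$. Define $r : T \to \omega \cup \{\infty\}$ as follows. The root has
$r$-value $\infty$. The value $r(sn)$ is the $<_x$-largest element of
$\{i \le n : i <_x r(s)\}$, or $\infty$ if this set is empty. Let $E_x$ be the set of
nonempty nodes $t$ with $r(t) = \infty$, and put $G_x = \Gamma(E_x)$. Whether
$t \in E_x$ is computed from finitely many comparisons in $<_x$. This gives
continuity and computability.

Suppose $<_x$ is a well-order. Each child of a node $s$ is in $E_x$ or has
$r$-value below $r(s)$. By induction on $r(s)$, every node is productive. In
particular $E_x \neq \emptyset$, and Proposition \ref{p.no} applies.

Suppose $<_x$ is not a well-order. Let $J$ be the set of nodes $s$ such that there
is an infinite descending sequence below $r(s)$. Then $E_x \subseteq J$. For
$s \in J$, let $i$ be the first term of such a sequence. For all $n \ge i$ we have
$i \le_x r(sn) \neq \infty$, so $sn \in J \setminus E_x$. Thus a node with infinitely
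many children in $E_x \cup (T \setminus J)$ lies in $T \setminus J$. By minimality no
node of $J$ is productive, and Proposition \ref{p.yes} applies. $\hfill\Box$

\section{Choosing a real by adding facts}\label{select}

We now put all the digraphs $G_x$ into one countable digraph, in which the choice
of an induced subgraph amounts to the choice of $x$. It is easy to lay them out
along the branches of the binary tree. The difficulty is that an induced subgraph
may combine pieces of many branches. We add edges by which one branch switches
off the others, and we arrange their parity so that they create no inconsistency
of their own.

\begin{proposition}\label{p.sel}
For every continuous map $x \mapsto G_x$ from $2^\omega$ to $\D$ there is a forward
digraph $G^*$ with the following properties.
\begin{enumerate}
\item[(a)] If some $G_x$ has no kernel, then $G^*$ is not kernel-perfect.
\item[(b)] If $G^*[U]$ has no kernel, then there is $x$ such that some subgraph of
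$G_x$ has no kernel.
\end{enumerate}
If the map is computable, then $G^*$ is computable, uniformly in the map, and in (b)
$x$ can be taken computable from the jump $U'$.
\end{proposition}
Proof: By uniform continuity choose $\ell(0)<\ell(1)<\ldots$ such that the edges of
$G_x$ among $0, \ldots, j$ depend only on $x \rest \ell(j)$. The {\em main vertices}
of $G^*$ are the binary strings of lengths $\ell(0), \ell(1), \ldots$. An {\em arc}
is a pair $e = (\sigma,\tau)$ of main vertices such that $\sigma \subsetneq \tau$,
$|\sigma| = \ell(i)$, $|\tau| = \ell(j)$, and $i \to j$ is an edge of $G_x$ for
$x \supset \tau$. We call $\tau$ the {\em head} of $e$ and denote it by $\tau_e$.

For each arc $e = (\sigma,\tau)$ we add four vertices and the path
\[
\sigma \to c_e \to k_e \to k'_e \to w_e \to \tau .
\]
We also add the {\em cross edges} $c_e \to k_d$ and $c_e \to k'_d$ for all arcs $e,d$
such that $\tau_e$ and $\tau_d$ are incompatible and $|\tau_e| < |\tau_d|$.

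Give a main vertex $\tau$ the height $5|\tau|+4$. Give $c_e, k_e, k'_e, w_e$ the
heights $5|\tau_e|, \ldots, 5|\tau_e|+3$. Heights increase along edges, and there are
finitely many vertices of each height. Listing the vertices by height makes $G^*$ a
forward digraph. For a computable map, $\ell$ and $G^*$ can be computed.

Given $x$, we say that a main vertex is {\em on $x$} if it is an initial segment of
$x$. An arc and its four vertices are on $x$ if its head is. Everything else is
{\em off $x$}.

\smallskip
Proof of (a). The vertices on $x$ span no cross edge. They induce $G_x$ with every
edge replaced by a path of length five. In a kernel of this digraph $c_e$ has the
same value as $\tau_e$, so the main vertices carry a kernel of $G_x$.

\smallskip
Proof of (b). Let $U$ be a set of vertices. Call an arc $d$ {\em intact} if both $k_d$
and $k'_d$ are in $U$. The only edge leaving $k_d$ goes to $k'_d$. Hence:
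\begin{equation}\label{pair}
\text{if $d$ is intact and the equation of $k_d$ holds, then $k_d$ or $k'_d$ is true.}
\end{equation}

\noindent{\bf Case} 1: There are finitely many intact arcs. Let $U_0$ consist of the
vertices of $U$ which are higher than all $k_d$ with $d$ intact. Put the vertices
$c_e$ and $w_e$ on one side, and all other vertices on the other side. The only
edges of $G^*$ within a side are the edges $k_d \to k'_d$, and $G^*[U_0]$ has none of
these. By Proposition \ref{p.basic}(b), $G^*[U_0]$ has a kernel. The set
$U \setminus U_0$ is finite and receives no edge from $U_0$. Evaluating its vertices
in order of decreasing height gives a kernel of $G^*[U]$.

\smallskip
\noindent{\bf Case} 2: There are infinitely many intact arcs. Each string is the head
of finitely many arcs. So by K\"onig's lemma there is $x$ every initial segment of
which is extended by the head of an intact arc. Call such an $x$ a {\em limit} of
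$U$, and fix one. We define a subgraph $H$ of $G_x$, and show that a kernel of $H$
yields a kernel of $G^*[U]$.

First we give values to the vertices of $U$ that are off $x$. Make every such $c_e$
false. All arcs leaving a main vertex off $x$ are off $x$, so make these main
vertices true. Then evaluate $w_e$, $k'_e$, $k_e$ by their equations, in this order,
for each arc $e$ off $x$. All equations off $x$ now hold, except possibly those of
the $c_e$.

Next let $e$ be an arc on $x$. The cross edges from $c_e$ end off $x$, where the
values are already fixed. Call $e$ {\em live} if $c_e, k_e, k'_e, w_e, \tau_e$ are all
in $U$ and no cross edge from $c_e$ ends at a true vertex. If $e$ is live, the
equations along its path give $c_e$ the value of $\tau_e$. If $e$ is not live, they
give $c_e$ a constant value, independent of the values of the main vertices on $x$.
Indeed, either $c_e$ is false because it is not in $U$ or has a cross edge to a true
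vertex, or the path meets a vertex outside $U$, which determines the values before
it.

Call a main vertex $\sigma \in U$ on $x$ {\em blocked} if some arc $e$ on $x$ which
leaves $\sigma$ is not live and has $c_e$ true. Let $H$ consist of the unblocked main
vertices of $U$ on $x$ and the live arcs between them. If we identify
$x \rest \ell(i)$ with $i$, then $H$ is a subgraph of $G_x$.

Suppose $H$ has a kernel. Use it on the vertices of $H$, make the blocked vertices
false, and evaluate $w_e, k'_e, k_e, c_e$ by their equations for each arc $e$ on $x$.
The vertices $c_e$ off $x$ are false, so the equations of the main vertices on $x$
hold. It remains to check the equation of $c_e \in U$ for $e$ off $x$. There is an
intact arc $d$ whose head extends $x \rest (|\tau_e|+1)$. This head is longer than
$\tau_e$ and incompatible with it. So $c_e$ has cross edges to $k_d$ and $k'_d$, and
one of these is true by (\ref{pair}). Thus $c_e$ is rightly false, and we have a
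kernel of $G^*[U]$.

\smallskip
So if $G^*[U]$ has no kernel, then Case 2 holds and $H$ has no kernel. This proves
(b). In this situation $x$ is the only limit of $U$. For if $\tilde x \neq x$ were
another, then every arc $e$ on $x$ with a sufficiently long head would have cross
edges to $k_d$ and $k'_d$ for some intact $d$ off $x$, chosen along $\tilde x$. By
(\ref{pair}) such an $e$ is not live. Then $H$ would have finitely many edges, and
hence a kernel.

By K\"onig's lemma again, each initial segment of $x$ is therefore extended by the
heads of all but finitely many intact arcs. If $G^*$ is computable, $x$ is thus the
limit of a $U$-computable sequence, and $x$ is computable from $U'$. $\hfill\Box$

\section{The complexity of super-coherence}\label{main}

Propositions \ref{p.wo} and \ref{p.sel} associate with each coanalytic set
$S \subseteq 2^\omega$ a forward digraph $G^S$ such that
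\begin{equation}\label{key}
G^S \text{ is kernel-perfect} \iff S = \emptyset .
\end{equation}
We can now prove the main result.

\begin{theorem}\label{t.main}
The set of kernel-perfect forward digraphs is a complete $\mathbf{\Pi}^1_2$ subset of
$\D$. The set of indices of computable kernel-perfect forward digraphs is
$\Pi^1_2$-complete. The same holds for super-coherence of programs made of clauses
$p_i \lar \neg p_j$ with $i<j$, and for super-coherence of countable normal programs.
\end{theorem}
Proof: Super-coherence says that for all $F$ there is a stable model $M$ of $P$ with
the facts $F$. The condition on $P$, $F$ and $M$ is arithmetical, so the property is
$\Pi^1_2$. By Proposition \ref{p.dict} it remains to prove hardness for digraphs.

Let $A \subseteq 2^\omega$ be $\mathbf{\Pi}^1_2$. There is a coanalytic set
$S \subseteq 2^\omega \times 2^\omega$ such that $z \in A$ if and only if the section
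$S_z$ is empty. Proposition \ref{p.wo} gives a continuous map
$(z,x) \mapsto G_{z,x}$. By compactness, one function $\ell$ serves all the maps
$x \mapsto G_{z,x}$ in Proposition \ref{p.sel}. To make the vertex set independent of
$z$, add the four vertices also for those pairs $\sigma \subsetneq \tau$ of main
vertices which are not arcs, and leave them isolated. This does not affect
kernel-perfectness. The resulting digraph depends continuously on $z$. As in
(\ref{key}), it is kernel-perfect if and only if $z \in A$.

For a $\Pi^1_2$ set of integers the argument is the same, using the uniform
computability in Propositions \ref{p.wo} and \ref{p.sel}. $\hfill\Box$

\begin{corollary}\label{c.crit}
Every $\mathbf{\Sigma}^1_2$ class of kernel-perfect forward digraphs omits some
kernel-perfect forward digraph. If the class is lightface $\Sigma^1_2$, it omits a
computable one.
\end{corollary}
Proof: A complete $\Pi^1_2$ set is not $\Sigma^1_2$, in either sense. $\hfill\Box$

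\begin{example}\label{e.crit}
{\rm The following kinds of conditions on $G$ are $\mathbf{\Sigma}^1_2$, and so are
countable conjunctions and disjunctions of them.
\begin{enumerate}
\item[(a)] $G$ contains no member of an analytic family of countable patterns, where
containment is any analytic relation, such as subgraph, subdivision or minor.
\item[(b)] There are a countable auxiliary structure and a level mapping into a
countable well-order which satisfy, together with $G$, a given Borel condition. This
includes the successful termination, at a countable stage, of a transfinite
procedure with Borel steps.
\item[(c)] A given player has a winning strategy in a game on the integers whose
payoff is Borel jointly in $G$ and the play.
\end{enumerate}
None of them characterizes kernel-perfectness of forward digraphs, or
super-coherence of the corresponding programs. $\hfill\Box$}
\end{example}

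For an FSP-program $P_G$, a failure of super-coherence is always visible on finitely
many atoms, by Proposition \ref{p.dict}. Our next result measures how far this is
from the truth in general.

\begin{corollary}\label{c.wit}
(a) If $G$ is a computable forward digraph and $P_G$ is not super-coherent, then some
$\Delta^1_2$ set of facts leaves $P_G$ without a stable model.\\
(b) For every $\Delta^1_2$ set $A \subseteq \omega$ there is a computable forward
digraph $G$ such that $P_G$ is not super-coherent, and $A$ is computable from $F'$
whenever the facts $F$ leave $P_G$ without a stable model.
\end{corollary}
Proof: (a) These sets of facts form a nonempty $\Pi^1_1$ class. By the Kondo-Addison
basis theorem \cite{mo09}, every such class has a $\Delta^1_2$ member.

(b) The singleton $\{A\}$ is $\Sigma^1_2$. So there is a nonempty $\Pi^1_1$ set $S$
all of whose members have the form $A \oplus y$. Let $G = G^S$, which is not
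kernel-perfect by (\ref{key}). If $F$ leaves $P_G$ without a stable model, then
$G[\omega \setminus F]$ has no kernel. Proposition \ref{p.sel}(b) gives $x$ computable
from $F'$ such that a subgraph of $G_x$ has no kernel. By Proposition \ref{p.wo}(b),
$x \in S$, and so $x$ computes $A$. $\hfill\Box$

\medskip
If we take Kleene's $\mathcal{O}$ for $A$, we get a computable acyclic program which
has a stable model on every hyperarithmetical input, but not on every input.

\begin{corollary}\label{c.zfc}
There is a computable forward digraph $G$ for which ZFC proves that $P_G$ is
super-coherent if and only if ZFC has no transitive set model.
\end{corollary}
Proof: The codes of well-founded models of ZFC with domain $\omega$ form a $\Pi^1_1$
set $S$. By the L\"owenheim-Skolem theorem and the Mostowski collapse, $S$ is
nonempty exactly when ZFC has a transitive set model. Apply (\ref{key}). $\hfill\Box$

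\section{Extensions to subprograms}\label{ext}

The usual sufficient conditions for consistency also survive the removal of clauses.
Call a program {\em hereditarily consistent} if each of its subprograms has a stable
model. If we allow longer bodies, this property has the same complexity.

\begin{proposition}\label{p.sub}
Hereditary consistency is $\mathbf{\Pi}^1_2$-complete for countable normal programs
whose dependency graph is acyclic.
\end{proposition}
Proof: The upper bound is as before. Given a coanalytic $S$, take the digraphs $G_x$
of Proposition \ref{p.wo}, and take $\ell$ as in Proposition \ref{p.sel}. Let $P$
contain the facts $q_m \lar$ for $m \in \omega$. Whenever $|\tau| = \ell(j)$ and
$i \to j$ is an edge of $G_x$ for $x \supset \tau$, let $P$ also contain the clause
\[
p_i \lar \neg p_j, L_0, \ldots, L_{|\tau|-1},
\]
where $L_m$ is $q_m$ if $\tau(m) = 1$, and $\neg q_m$ otherwise.

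A subprogram determines a real $x$, with $x(m) = 1$ exactly when it retains the fact
$q_m$. Its stable models are those of $P_H$, together with the retained facts, for a
subgraph $H$ of $G_x$. If only facts are removed, then $H = G_x$. So $P$ is
hereditarily consistent if and only if $S = \emptyset$. Parameters are handled as in
Theorem \ref{t.main}. $\hfill\Box$

\section{Conclusions}\label{concl}

For programs made of clauses $p_i \lar \neg p_j$, $i<j$, upper-half continuity of the
Gelfond-Lifschitz operator guarantees a stable model on every input. We have seen
that without continuity this guarantee is as complex as its definition permits. The
results of \cite{wa19,dw26} can certainly be extended further, but no $\Sigma^1_2$
condition will reach all kernel-perfect digraphs.

Our proof uses the fact that an induced subgraph cannot discard the cross edges of
Section \ref{select}. It therefore does not determine the exact complexity of the
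class of digraphs all of whose subgraphs have kernels, or of the class of dangerous
digraphs of \cite{rrm13}. We leave these two questions open.

\end{document}
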